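# Transport Stability Does Not Give Fast Local Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anari, Huang, Liu, Vuong, Xu, and Yu introduced transport stability for distributions on $\{\pm1\}^n$. They showed that its worst-case ($\mathcal W_\infty$) form yields a Markov chain with relaxation time $O(n)$ that changes $O(1)$ coordinates per step. We show that this fails for the average-case ($\mathcal W_1$) form, the hypothesis of their main theorem. For every stability constant $\alpha>2$ and every $\kappa<\alpha/2$, we construct distributions on which all reversible chains changing at most $r\le\sqrt n$ coordinates per step have relaxation time $\Omega((n/r^2)^\kappa)$. Determinantal point processes have $\alpha=2$. We also prove a converse: for fixed $\alpha>2$, the step size needed for linear relaxation time is $n^{1/2-\Theta(1/\alpha)}$ in the worst case.

A polynomial slowdown persists, with stability constant $3+\eta$, when the total influence $\eta$ is an arbitrarily small constant. For such distributions, the best chain with bounded steps has worst-case relaxation time $n^{1+\Theta(\min\{\eta,\eta^2\})}$. The upper bound rests on a local-to-global theorem that improves the usual exponent $1+\eta$ to $1+O(\eta^2)$ under two-sided spectral independence.

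# 1 Introduction

If fixing one coordinate of a distribution disturbs few of the others, one expects to be able to sample by small moves. For spin systems with bounded degrees and marginals this is a theorem, and the mixing time is nearly linear [CLV21]. Without an underlying graph, the general theory of spectral independence gives only a polynomial bound, whose degree grows with the size of the disturbance [AL20; ALO20].

Anari, Huang, Liu, Vuong, Xu, and Yu [Ana+23] proposed a stronger way to measure the disturbance. For a distribution $\mu$ on $\{\pm1\}^n$, let $\tau_w\mu(x)\propto e^{\langle w,x\rangle}\mu(x)$ be its tilt by $w\in\mathbb R^n$. They call $\mu$ *$\mathcal W_1$-$\alpha\ell_1$ transport-stable* if

$$\mathcal W_1(\tau_w\mu,\tau_{w'}\mu)\le\alpha\|w-w'\|_1\qquad\text{for all }w,w',$$

where $\mathcal W_1$ is the Wasserstein distance for the $\ell_1$ metric. We shorten this to *$\alpha$-stable*. Equivalently, in every tilt, the two conditionings on any one coordinate can be coupled to differ in at most $\alpha$ coordinates on average. Product measures are $1$-stable, and symmetric determinantal point processes (DPPs) are $2$-stable.

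The main theorem of [Ana+23] is a parallel sampler for $O(1)$-stable distributions, given their Laplace transform. Their Theorem 36, following Hermon and Salez [HS23], constructs a Markov chain with bounded steps and modified log-Sobolev constant $\Omega(1/n)$, hence relaxation time $O(n)$. That construction assumes $\mathcal W_\infty$-$O(1)\ell_0$ stability, in which the couplings must *always* differ in $O(1)$ coordinates. We address the following question:

> How fast can a local walk be under the average-case form of transport stability?

An *$r$-local walk* for $\mu$ is a Markov chain, reversible with respect to $\mu$, that changes at most $r$ coordinates per step. We write $t_{\rm rel}$ for its inverse spectral gap. Our first result rules out every such walk, as soon as the stability constant exceeds that of DPPs.

**Theorem 1.** *Fix $\alpha>2$ and $1<\kappa<\alpha/2$. There is $c>0$ such that for every $n$ there is an $\alpha$-stable distribution on $\{\pm1\}^n$ for which every $r$-local walk, $1\le r\le\sqrt n$, has*

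$$t_{\rm rel}\ge c\,(n/r^2)^{\kappa}.$$

*All its conditional marginals lie in $[1/3,2/3]$. It is not $\mathcal W_\infty$-$K\ell_0$ transport-stable for any $K<c\,n^{1/2-1/(4\kappa)}$.*

One might hope that weak correlations remove the obstruction. Say that $\mu$ has *influence at most $\eta$* if, for every tilt $\nu$ and every nonconstant coordinate $i$,

$$\sum_{j\ne i}\big|\mathbb P_\nu[x_j=1\mid x_i=1]-\mathbb P_\nu[x_j=1\mid x_i=-1]\big|\le\eta.$$

An $\alpha$-stable distribution has influence at most $\alpha-1$, but its influence can be much smaller. No positive value is small enough.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1]$ and $n\ge144$, there is a $(3+\eta)$-stable distribution on $\{\pm1\}^n$ with influence at most $\eta$ for which every $r$-local walk, $1\le r\le\sqrt n$, has*

$$t_{\rm rel}\ge c\,(n/r^2)^{1+c\eta^2}.$$

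The ratio $n/r^2$ and the quadratic dependence on $\eta$ both reappear in a general upper bound.

**Theorem 3.** *Let $\mu$ be $\alpha$-stable with influence at most $\eta\le\alpha-1$. For every integer $r$ with $\alpha\le r\le\sqrt n$, there is an $r$-local walk for $\mu$ with*

$$t_{\rm rel}\le C_{\alpha,\eta}\;r\log(2r)\,(n/r^2)^{1+\min\{\eta,\,25\eta^2\}}.$$

**Corollary 4.**

1. *Fix $\alpha>2$. Every $\alpha$-stable distribution has a $\lceil n^{1/2-1/(4\alpha)}\rceil$-local walk with $t_{\rm rel}=O(n)$. For every $\delta>0$, some $\alpha$-stable distributions have no $n^{1/2-1/\alpha-\delta}$-local walk with $t_{\rm rel}=O(n)$.*
2. *Fix $\eta>0$ and an integer $r\ge3+\eta$. Among $(3+\eta)$-stable distributions with influence at most $\eta$, the best $r$-local walk has worst-case relaxation time $n^{1+\Theta(\min\{\eta,\eta^2\})}$ as $n\to\infty$.*

The exponent in Theorem 3 comes from a statement that uses neither tilts nor couplings. Let $\Psi(\nu)$ be the correlation matrix of $\nu$ with its diagonal set to zero.

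**Theorem 5.** *Suppose that $\|\Psi(\nu)\|_{\rm op}\le\eta$ for every conditioning $\nu$ of $\mu$ on a subset of coordinates. For $\eta<m\le n$, the chain that resamples $m$ uniformly random coordinates has*

$$t_{\rm rel}\le C_\eta\,(n/m)^{1+\min\{\eta,\,25\eta^2\}}.$$

By Theorems 2 and 5, for $\eta<1$ the worst-case relaxation time of Glauber dynamics under this hypothesis is $n^{1+\Theta(\eta^2)}$.

Our upper bounds concern the spectral gap only. As in [Ana+23], the walk of Theorem 3 is shown to exist but is not efficiently implemented. We do not know whether bounded steps always allow linear relaxation time when $\alpha\le2$. For $\alpha>2$, a factor of two separates our exponents $\alpha/2$ and $\alpha$.

### 1.1 Slow walks via symmetric distributions

Both examples have the form $\mu(x)\propto\rho(|x|)$, where $|x|$ counts the coordinates equal to $+1$. An $r$-local walk changes $|x|$ by at most $r$, so it is slow whenever the weight $\rho$ is hard to cross. The difficulty is to keep $\mu$ stable under all tilts, since a tilt can focus on any location and any scale of $\rho$.

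The first example has a single wall, $\rho(j)=(s+|j-n/2|)^\gamma$. After rescaling, a tilt sees this wall through a Gaussian window. The constant in Theorem 1 comes from the next inequality, which is an equality for $s=m=0$ and $f(y)=y$. Write $g_s(y)=\operatorname{sign}(y)/(s+|y|)$, with $g_s(0)=0$.

**Lemma 6.** *Let $\gamma>1$, $s\ge0$, $m\in\mathbb R$ and $\sigma>0$. Let $Y$ have density proportional to $(s+|y|)^\gamma e^{-(y-m)^2/2\sigma^2}$. Then $\operatorname{cov}(f(Y),g_s(Y))\le1$ for every $1$-Lipschitz $f$.*

The second example places ripples of relative height $\epsilon$ at every scale from $1$ to $\sqrt n$. A tilt feels mainly the ripples near its own scale, so the influence is $O(\epsilon)$. A walk must cross all of them, and each scale multiplies the resistance by $1/(1-\epsilon^2)$.

For Theorem 5, we follow the best affine approximation of a test function as coordinates are revealed. Its coefficients do not move if the function is affine. Otherwise they move, but the motion produces a quadratic gain that absorbs the loss of first order in $\eta$. Theorem 3 then replaces each resampling of $m$ coordinates by a step of size $O(\sqrt m)$.

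### 1.2 Related work

Transport stability is coupling independence [CZ23] required under all external fields. Couplings were used to prove spectral independence in [Liu21; Bla+22]. Optimal mixing results under such conditions use the graph of a spin system [CLV21; CF24]. Our examples show that some additional hypothesis is necessary. Eldan and Shamir [ES22] used transport between tilts to prove concentration. Anari, Chewi, and Vuong [ACV24] removed transport stability from the parallel sampler of [Ana+23]; their result does not concern local walks.

The exponent $1+\eta$ in Theorem 5 is the local-to-global bound of Alev and Lau [AL20], as used in [ALO20]. It needs only an upper bound on the eigenvalues of $\Psi$, whereas our improvement needs a two-sided bound. Theorem 1 shows that their exponent is correct up to a factor of two for $\eta>1$, even under coupling independence and with a free choice of local walk.

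The one-dimensional ingredients are classical. The weight $|y|^\gamma$ is the speed measure of a Bessel process, which avoids the origin for $\gamma\ge1$. Our second weight is Kahane's doubling measure [Kah69], and slow diffusion in potentials with many scales was studied by Owhadi [Owh03]. What we add is control of every tilt on the hypercube. Our last step uses the connection between vertex expansion and fastest mixing chains [OZ22; KLT22], with a stopping argument in the spirit of stochastic localization [Eld13].

### 1.3 Organization

Section 2 contains the preliminaries. We prove Lemma 6 and Theorem 1 in Section 3, Theorem 2 in Section 4, and Theorem 5 in Section 5. Section 6 proves Theorem 3 and Corollary 4.

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change between occurrences.

### 2.1 Tilts and couplings

Let $\mathcal W_H=\mathcal W_1/2$ be the Wasserstein distance for the Hamming metric. Given $\nu$ and a nonconstant coordinate $i$, let $\nu_\pm$ be $\nu$ conditioned on $x_i=\pm1$.

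**Proposition 7.** *A distribution is $\alpha$-stable if and only if $\mathcal W_H(\nu_+,\nu_-)\le\alpha$ for every tilt $\nu$ and every nonconstant coordinate $i$.*

*Proof.* This is the computation behind [Ana+23, Lemma 24]. By the triangle inequality it suffices to vary one coordinate $w_i$. The resulting tilts are $p\nu_++(1-p)\nu_-$, where $dp/dw_i=2p(1-p)$ has maximum $1/2$. By Kantorovich duality, two of these tilts are at $\mathcal W_1$ distance exactly $2|p-p'|\,\mathcal W_H(\nu_+,\nu_-)$. □

Conditionings are limits of tilts, so they inherit stability and influence bounds.

Write $\sigma_i^2=\operatorname{var}(x_i)$, so that $\Psi_{ij}=\operatorname{cov}(x_i,x_j)/\sigma_i\sigma_j$ for $i\neq j$. All vector and matrix entries belonging to constant coordinates are set to zero. The influence of $i$ on $j$ equals $\operatorname{cov}(x_i,x_j)/\sigma_i^2$, so the influence matrix is similar to the symmetric matrix $\Psi$. Hence influence at most $\eta$ implies $\|\Psi\|_{\rm op}\le\eta$ for every conditioning.

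### 2.2 Local walks

For a reversible chain started from stationarity, let $\mathcal E(f)=\frac12\mathbb E[(f(X_0)-f(X_1))^2]$. Then

$$t_{\rm rel}=\sup_f\frac{\operatorname{var}(f)}{\mathcal E(f)}\ge\frac12.$$

**Theorem 8** ([KLT22]). *Let $\pi$ be a distribution on the vertices of a graph of maximum degree at most $D\ge2$, and let $0<\psi\le1$. Suppose that every set $A$ with $\pi(A)\le1/2$ has outer vertex boundary of mass at least $\psi\,\pi(A)$. Then some $\pi$-reversible chain that only stays put or moves along edges has $t_{\rm rel}\le C\psi^{-2}\log D$.*

### 2.3 Sums of Bernoulli variables

Let $b$ be the law of a sum of independent Bernoulli variables, with mean $m$ and variance $\sigma^2$. We use the following standard facts:

- $b$ is log-concave and $\max b\le C/(1+\sigma)$.
- Every mode of $b$ is within $1$ of $m$ [Dar64].
- The $p$-th absolute central moment is at most $C_p(1+\sigma)^p$.
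- The law of the summands given their sum is stochastically increasing in the sum [Efr65].

Let $\mu(x)\propto\rho(|x|)$ with $\rho>0$. The tilt $\nu=\tau_w\mu$ is a product of Bernoulli variables with parameters $p_k=1/(1+e^{-2w_k})$, reweighted by $\rho$. Fix $i$, and let $b$ be the law of the sum of these variables over $k\ne i$. Under $\nu_\pm$, the number $J_\pm$ of coordinates $k\ne i$ equal to $+1$ satisfies

$$\mathbb P[J_-=j]\propto b(j)\rho(j),\qquad \mathbb P[J_+=j]\propto b(j)\rho(j+1).\tag{1}$$

**Lemma 9.** *We have $\mathcal W_H(\nu_+,\nu_-)\le1+\mathcal W_1(J_+,J_-)\le3+\mathbb E J_+-\mathbb E J_-$.*

*Proof.* Given their count, the coordinates other than $i$ have the same law as under the product measure. By stochastic monotonicity, the laws for counts $j$ and $j'$ can be coupled to differ in exactly $|j-j'|$ places. This gives the first inequality.

The likelihood ratio of $J_++1$ to $J_-$ is proportional to $b(j-1)/b(j)$, which is nondecreasing. So $J_++1$ stochastically dominates $J_-$, and their $\mathcal W_1$ distance is $1+\mathbb EJ_+-\mathbb EJ_-$. The triangle inequality gives the second bound. □

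Let $\Delta b(j)=b(j-1)-b(j)$.

**Lemma 10.** *Let $b$ be the law of a Bernoulli sum with mean $m$ and variance $\sigma^2$, and let $\lambda=1+\sigma$. For $k=1,2,3$,*

$$\sum_j|\Delta^kb(j)|\,(1+|j-m|/\lambda)^2\le C\lambda^{-k}.$$

*Proof.* Split the summands greedily into three groups, each of variance at least $\sigma^2/3-1/4$. Then $b=b_1*b_2*b_3$ with $\max b_l\le C/\lambda$. Let $m_l$ be the mean of $b_l$, and put $v_l(j)=(1+|j-m_l|/\lambda)^2$. We have $\sum b_lv_l\le4$. Summation by parts on each side of the mode gives

$$\sum|\Delta b_l|\,v_l\le C\max b_l+\frac C\lambda\sum_j b_l(j)\,(1+|j-m_l|/\lambda)\le\frac C\lambda.$$

Apply $\Delta$ to $k$ of the three factors, and use $(1+|j_1+j_2+j_3-m|/\lambda)^2\le\prod_l v_l(j_l)$. □

## 3 A single wall

*Proof of Lemma 6.* The claim is invariant under scaling and reflection, so assume $\sigma=1$ and $m\ge0$. Write $g=g_s(Y)$, $h=\mathbb Eg$ and $\bar y=\mathbb EY$. The density $p$ satisfies $p(y)\ge p(-y)$ for $y\ge0$, so $h,\bar y\ge0$. Since $Yg\le1$,

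$$\operatorname{cov}(Y,g)\le1-h\bar y\le1.\tag{2}$$

We have $p'=(\gamma g_s-(y-m))p$. Integration by parts gives

$$\bar y=m+\gamma h,\qquad \operatorname{var}(Y)=1+\gamma\operatorname{cov}(Y,g)\le1+\gamma.$$

As a function of $m$, the mean $\bar y$ vanishes at $0$ and has derivative $\operatorname{var}(Y)$. Hence $\bar y\le(1+\gamma)m$, which says $h\le m$. It follows that

$$\bar y=m+\gamma h\ge2h.\tag{3}$$

Let $\Phi(y)=\mathbb E[(g-h)\mathbb 1_{Y>y}]$, and let $\Phi_-$ be its negative part. Then

$$\operatorname{cov}(f(Y),g)=\int f'\Phi\le\int|\Phi|=\operatorname{cov}(Y,g)+2\int\Phi_-.$$

By (2) and (3), it remains to show $\int\Phi_-\le h^2$.

For $y\le0$ we have $\Phi(y)=\mathbb E[(h-g)\mathbb 1_{Y\le y}]>0$. For $y>0$, the conditional mean $\mathbb E[g\mid Y>y]$ is strictly decreasing. So either $\Phi\ge0$ everywhere and we are done, or $\Phi<0$ exactly on a half-line $(a,\infty)$, where $a>0$ and $\mathbb E[g\mid Y>a]=h$.

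In the second case, let $Z$ be $s+Y$ conditioned on $Y>a$, so that $\mathbb E[1/Z]=h$. Then

$$\int\Phi_-=\mathbb E[(h-g)(Y-a)\mathbb 1_{Y>a}]=\mathbb P[Y>a]\,(h\,\mathbb EZ-1).$$

Let $Z'$ have the law of $Z$ reweighted by $1/Z$. Its mean is $1/h$ and its second moment is $\mathbb EZ/h$, so $h\,\mathbb EZ-1=h^2\operatorname{var}(Z')$. The density of $Z'$ is proportional to $z^{\gamma-1}e^{-(z-s-m)^2/2}$ on a half-line. This is a log-concave function times a unit-variance Gaussian density, so $\operatorname{var}(Z')\le1$ by the Brascamp–Lieb inequality [BL76]. □

We next pass from Gaussians to Bernoulli sums.

**Lemma 11.** *Fix $\gamma>1$ and $\delta>0$. The following holds for all sufficiently large $s$. Let $X$ be any real translate of a sum of independent Bernoulli variables, and let $Y$ have the law of $X$ reweighted by $(s+|y|)^\gamma$. Then $\operatorname{cov}(f(Y),g_s(Y))\le1+\delta$ for every $1$-Lipschitz $f$.*

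*Proof.* Otherwise there is a sequence of counterexamples with $s\to\infty$ and $f(0)=0$. Let $m,\sigma^2$ be the mean and variance of $X$, and put $\lambda=s+|m|+\sigma$. Replace $X$, $s$ and $f(y)$ by $X/\lambda$, $s/\lambda$ and $f(\lambda y)/\lambda$. This leaves the covariance unchanged.

Along a subsequence, the rescaled parameters converge to $s_*,m_*,\sigma_*$ with $s_*+|m_*|+\sigma_*=1$, and the functions $f$ converge locally uniformly. Every moment of the rescaled $X$ stays bounded. With $\rho(y)=(s+|y|)^\gamma$, the covariance equals

$$\frac{\mathbb E[fg_s\rho]}{\mathbb E[\rho]}-\frac{\mathbb E[f\rho]\,\mathbb E[g_s\rho]}{\mathbb E[\rho]^2},$$

where all functions are evaluated at $X$. Since $\gamma>1$, the integrands are bounded by a fixed polynomial. They converge locally uniformly to functions that are continuous away from $0$.

If $\sigma_*>0$, the original variances tend to infinity, so $X$ converges in law to $\mathcal N(m_*,\sigma_*^2)$. The covariance then converges to a value that is at most $1$ by Lemma 6. If $\sigma_*=0$, then $\mathbb E\rho\to1$ and $f(X)$ converges to a constant in every $L^p$, so the covariance tends to $0$. Both cases are contradictions. □

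*Proof of Theorem 1.* Put $\gamma=2\kappa-1\in(1,\alpha-1)$, and choose $\delta>0$ with $\gamma(1+\delta)\le\alpha-1$. Fix $s$ as in Lemma 11, large enough that $(1+1/s)^\gamma\le2$. Define

$$y(x)=|x|-n/2,\qquad \mu(x)\propto(s+|y(x)|)^\gamma.$$

Neighboring points have weights within a factor of $2$, which gives the claim on marginals. Constants below depend on $\alpha$ and $\kappa$.

*Stability.* Fix a tilt and a coordinate, and let $b$ be as in (1). For $t\in[0,1]$, let $J_t$ have law proportional to $b(j)(s+|j+t-n/2|)^\gamma$. Thus $J_0=J_-$ and $J_1=J_+$ in law. For $1$-Lipschitz $f$ and all but finitely many $t$, Lemma 11 gives

$$\frac d{dt}\mathbb Ef(J_t)=\gamma\operatorname{cov}\big(f(J_t),\,g_s(J_t+t-n/2)\big)\le\alpha-1.$$

So $\mathcal W_1(J_+,J_-)\le\alpha-1$. By Lemma 9 and Proposition 7, $\mu$ is $\alpha$-stable.

*The bottleneck.* Under the uniform distribution, each value of $y$ has probability at most $n^{-1/2}$, and $\mathbb E|y|^\gamma\ge(\mathbb E|y|)^\gamma\ge cn^{\gamma/2}$. Hence for every $r\ge1$,

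$$\mathbb P_\mu[|y|\le r]\le C\,\frac{(2r+1)(s+r)^\gamma}{n^{(\gamma+1)/2}}\le C(r^2/n)^\kappa.\tag{4}$$

Take $f=\operatorname{sign}(y)$. Its variance is $1-\mathbb P_\mu[y=0]\ge1/2$. An $r$-local step can change $f$ only from a point with $|y|\le r$, so $\mathcal E(f)\le2\,\mathbb P_\mu[|y|\le r]$. This proves the bound on $t_{\rm rel}$.

*Worst-case transport.* Let $\mu_\pm$ be the conditionings on $x_1$. By symmetry,

$$\mathbb P_{\mu_+}[y>0]-\mathbb P_{\mu_-}[y>0]=\mathbb E_\mu[x_1\operatorname{sign}(y)]=\tfrac2n\,\mathbb E_\mu|y|\ge cn^{-1/2}.$$

The last step uses that the weight increases with $|y|$. If $\mu$ is $\mathcal W_\infty$-$K\ell_0$ stable, then $\mu_+$ and $\mu_-$ can be coupled to differ in at most $K$ coordinates [Ana+23, Proposition 26]. The left side is then at most $2\,\mathbb P_\mu[|y|\le K]$. By (4), $K\ge cn^{1/2-1/(4\kappa)}$. □

## 4 Ripples at every scale

All constants in this section are absolute. Let $0<\epsilon\le1/10$, and let $N=4^L$ be the largest power of $4$ that is at most $\sqrt n/12$. For $j\in\mathbb Z$, write $j\bmod N=\sum_{k<L}j_k4^k$ in base $4$. Set

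$$\omega(0)=\omega(3)=1-\epsilon,\qquad\omega(1)=\omega(2)=1+\epsilon,\qquad\rho_a(j)=\prod_{a\le k<L}\omega(j_k).$$

In particular $\rho_a=1$ for $a\ge L$. Our distribution is $\mu(x)\propto\rho(|x|)$ with $\rho=\rho_0$.

An *$a$-cell* is an integer interval $[4^at,4^a(t+1))$ with $t\in\mathbb Z$. We use two properties.

- The function $\rho_a$ is constant on each $a$-cell. Its value is the average of $\rho_k$ over that cell, for any $k\le a$.
- The values of $\rho_a$ on adjacent $a$-cells differ by a factor of at most $\Lambda=(1+\epsilon)/(1-\epsilon)$. Indeed, a carry turns some digits from $3$ to $0$, which preserves $\omega$, and changes at most one other digit.

**Lemma 12.** *Let $q\in\mathbb Z$, $a\ge0$, $\ell=4^a$ and $\bar\rho=\rho_a(q)$. Define $G$ by $G(q)=0$ and $G(j+1)-G(j)=\rho(j)-\bar\rho$. Then*

$$|G(j)|\le C\epsilon\,\bar\rho\,\ell\,(1+|j-q|/\ell)^2.$$

*Proof.* Put $y=|j-q|$. Up to sign, $G(j)$ is the sum of $\rho-\bar\rho$ over an interval $I$ of $y$ points, all within distance $y$ of $q$. Let $h\ge0$ be minimal with $4^h\ell\ge y$. Each point of $I$ lies in the $(a+h)$-cell of $q$ or an adjacent one. So on $I$, the ratio $\rho_a/\bar\rho$ lies between $\Lambda^{-h-1}$ and $\Lambda^{h+1}$, and

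$$|\rho_a-\bar\rho|\le(\Lambda^{h+1}-1)\bar\rho\le3\epsilon\,4^h\bar\rho\le12\epsilon\,\bar\rho\,(1+y/\ell).\tag{5}$$

For $k<a$, the function $\rho_k-\rho_{k+1}$ sums to zero on each $(k+1)$-cell. Its absolute value is at most $\epsilon(1+\epsilon)^{a-k-1}\rho_a$. The interval $I$ cuts at most two such cells, so

$$\Big|\sum_I(\rho-\rho_a)\Big|\le\sum_{k<a}2\cdot4^{k+1}\epsilon(1+\epsilon)^{a-k-1}\max_I\rho_a\le C\epsilon\,\ell\max_I\rho_a.$$

Now use (5) to bound both $\max_I\rho_a$ and $\sum_I|\rho_a-\bar\rho|$. □

**Lemma 13.** *If $\epsilon$ is below an absolute constant, then $\mu$ has influence at most $C\epsilon$.*

*Proof.* Fix a tilt with Bernoulli parameters $p_k$, and two coordinates $i\ne i'$. Let $b$ be the law of the Bernoulli sum over the remaining coordinates. Let $m,\sigma^2$ be its mean and variance, and put $\lambda=1+\sigma$. Define $Z_t=\sum_jb(j)\rho(j+t)$ for $t=0,1,2$.

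Apply Lemma 12 with $q=\lfloor m\rfloor$ and $\ell\in[\lambda,4\lambda)$. Summation by parts and Lemma 10 give, for $k=0,1,2$,

$$\Big|\sum_j\Delta^kb(j)\,(\rho(j)-\bar\rho)\Big|=\Big|\sum_j\Delta^{k+1}b(j)\,G(j)\Big|\le C\epsilon\,\bar\rho\,\lambda^{-k}.$$

The three sums on the left are $Z_0-\bar\rho$, $Z_1-Z_0$ and $Z_2-2Z_1+Z_0$. So for small $\epsilon$, each $Z_t$ lies in $[\bar\rho/2,2\bar\rho]$, and

$$|Z_0Z_2-Z_1^2|=\big|Z_0(Z_2-2Z_1+Z_0)-(Z_1-Z_0)^2\big|\le C\epsilon\,\bar\rho^2/\lambda^2.$$

With $p=p_{i'}$, the influence of $i$ on $i'$ equals

$$\frac{p(1-p)\,(Z_0Z_2-Z_1^2)}{\big((1-p)Z_0+pZ_1\big)\big((1-p)Z_1+pZ_2\big)}.$$

Its absolute value is at most $C\epsilon\,p(1-p)/\lambda^2$. Since $\lambda^2\ge1+\sigma^2\ge\sum_{k=1}^np_k(1-p_k)$, summing over $i'$ proves the lemma. □

*Proof of Theorem 2.* Choose $\epsilon=c\eta$ so that the influence is at most $\eta$. Then $\mathbb EJ_+-\mathbb EJ_-\le\eta$ in Lemma 9, so $\mu$ is $(3+\eta)$-stable.

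Choose $a$ with $r\le4^a<4r$. If $a>L$, then $n/r^2$ is bounded and the claim follows from $t_{\rm rel}\ge1/2$. Otherwise take $f(x)=\phi(|x|)$, where $\phi(j+1)-\phi(j)=1/\rho_a(j)$. The average of $1/\rho_a$ over a period is

$$R=(1-\epsilon^2)^{-(L-a)}\ge c\,(n/r^2)^{\epsilon^2/3}.$$

The law of $|x|$ under the uniform distribution is unimodal, with maximum at most $n^{-1/2}\le1/(12N)$. Hence the probabilities of any two residues modulo $N$ differ by at most $1/(12N)$. Each therefore lies in $[\frac{11}{12N},\frac{13}{12N}]$. In particular, the uniform expectation of $\rho(|x|)$ is at least $11/12$.

An $r$-local step from $x$ stays in the same or an adjacent $a$-cell, so it changes $f$ by at most $r\Lambda/\rho_a(|x|)$. Thus

$$\mathcal E(f)\le Cr^2\,\mathbb E_\mu[\rho_a(|x|)^{-2}]\le\frac{Cr^2}N\sum_{j=0}^{N-1}\frac{\rho(j)}{\rho_a(j)^2}=Cr^2R.$$

Each $L$-cell has mass at most $1/11$ under $\mu$. So with probability at least $8/11$, two independent samples have a full period between their counts. Across a period $\phi$ increases by $NR$, which gives $\operatorname{var}(f)\ge N^2R^2/3$. Since $N>\sqrt n/48$, we conclude that $t_{\rm rel}\ge c\,(n/r^2)R$. □

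## 5 A second-order local-to-global theorem

Fix a function $f$. Draw $x\sim\mu$ and reveal its coordinates in uniformly random order. Let $V(u)$ be the expected conditional variance of $f$ when $u$ coordinates remain. Then $V$ is nondecreasing, $V(n)=\operatorname{var}(f)$, and $V(m)=\mathcal E(f)$ for the chain that resamples $m$ coordinates.

For a function $F$ and a conditioning of $\mu$, let $z(F)$ be the vector with entries $\operatorname{cov}(F,x_i)/\sigma_i$, indexed by the unrevealed coordinates. Since $x_k$ takes two values,

$$\mathbb E[\operatorname{cov}(F,F'\mid x_k)]=\operatorname{cov}(F,F')-z_k(F)\,z_k(F').\tag{6}$$

In particular,

$$V(u)-V(u-1)=\mathbb E\|z(f)\|^2/u.\tag{7}$$

When $\eta<1$, define $\beta(F)=(I+\Psi)^{-1}z(F)$. These are the coefficients of the best affine approximation of $F$ in the variables $x_i/\sigma_i$. Let

$$d(u)=\mathbb E\|\beta(f)\|^2/u,$$

evaluated when $u$ coordinates remain.

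**Lemma 14.** *Let $\eta\le1/25$, $u\ge2$ and $T=\lfloor u/2\rfloor$. Then*

$$\frac1T\sum_{t=1}^Td(u-t)\ge(1-6\eta^2)\,d(u).$$

*Proof.* It suffices to prove this given the state with $u$ unrevealed coordinates. In that state write $f=\sum_ic_ix_i+g$, where $g$ is uncorrelated with every coordinate. Keep the $c_i$ and $g$ fixed from now on.

After $t$ further coordinates are revealed, use the current conditional distribution to define

$$a=(c_i\sigma_i)_i,\qquad z=z(g),\qquad b=\beta(g).$$

Then $\beta(f)=a+b$ and $z=(I+\Psi)b$. Set

$$A_t=\frac{\mathbb E\|a\|^2}{u-t},\qquad B_t=\frac{\mathbb E\langle a,z\rangle}{u-t},\qquad R_t=\frac{\mathbb E\|b\|^2}{u-t},\qquad\bar R=\frac1T\sum_{t=1}^TR_t.$$

Initially $A_0=d(u)$ and $B_0=R_0=0$. Apply (6) to $(x_i,x_i)$ and to $(g,x_i)$, and average over the next revealed coordinate $k\ne i$. This gives

$$A_{t+1}=A_t-\frac{\mathbb E\sum_ia_i^2\sum_k\Psi_{ik}^2}{(u-t)(u-t-1)},\qquad B_{t+1}=B_t-\frac{\mathbb E\langle a,\Psi z\rangle}{(u-t)(u-t-1)}.$$

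For $t<T$ we have $u-t-1\ge T$. Each row of $\Psi$ has Euclidean norm at most $\eta$, so

$$(1-\eta^2)A_0\le A_t\le A_0\qquad(t\le T).$$

Also $\|\Psi z\|\le\eta(1+\eta)\|b\|$. By Cauchy–Schwarz, for $t\le T$,

$$|B_t|\le\frac{\eta(1+\eta)}T\sum_{t'<t}\sqrt{A_0R_{t'}}\le\eta(1+\eta)\sqrt{A_0\bar R}.$$

Expanding $\|a+b\|^2$ and using $\langle a,b\rangle=\langle a,z\rangle-\langle a,\Psi b\rangle$, we get

$$d(u-t)\ge A_t+R_t+2B_t-2\eta\sqrt{A_0R_t}.$$

Average over $t$ and complete the square:

$$\frac1T\sum_{t=1}^Td(u-t)\ge(1-\eta^2)A_0+\bar R-2\eta(2+\eta)\sqrt{A_0\bar R}\ge\big(1-\eta^2-\eta^2(2+\eta)^2\big)A_0.$$

The last coefficient is at least $1-6\eta^2$. □

*Proof of Theorem 5.* We first recover the known exponent $1+\eta$. Since $I+\Psi\preceq(1+\eta)I$, Cauchy–Schwarz gives $\|z(f)\|^2\le(1+\eta)\operatorname{var}(f)$ in every conditioning. By (7), for $m>\eta$,

$$V(m)\ge V(n)\prod_{u=m+1}^n\Big(1-\frac{1+\eta}u\Big)\ge c_\eta\,(m/n)^{1+\eta}\,V(n).$$

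This proves the theorem for $\eta\ge1/25$.

Now let $\eta\le1/25$. Put $\theta=25\eta^2$ and $M=\max_{m/2\le u\le m}d(u)u^{-\theta}$. We claim that $d(u)\le Mu^\theta$ for all $u\ge m/2$. For $u>m$, Lemma 14, induction and the concavity of $u^\theta$ give

$$d(u)\le\frac M{1-6\eta^2}\Big(u-\frac{T+1}2\Big)^\theta\le\frac{(3/4)^\theta}{1-6\eta^2}\,Mu^\theta\le Mu^\theta.$$

The variance of $f$ is at least that of its affine approximation, which is at least $(1-\eta)\|\beta(f)\|^2$. Hence $d(u)\le V(u)/((1-\eta)u)$, and so $M\le CV(m)\,m^{-1-\theta}$. Finally, by (7) and $\|z(f)\|\le(1+\eta)\|\beta(f)\|$,

$$V(n)\le V(m)+(1+\eta)^2\sum_{u=m+1}^nd(u)\le C\,(n/m)^{1+\theta}\,V(m).\qquad\square$$

## 6 From blocks to local walks

We now use transport stability to replace the resampling of a block by a much shorter step.

**Lemma 15.** *Let $\nu$ be an $\alpha$-stable distribution on $\{\pm1\}^m$, and let $r\ge2\alpha\sqrt m$. Then $\nu$ has an $r$-local walk with $t_{\rm rel}\le Cr\log(m+1)$.*

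*Proof.* Join two points of the support if their Hamming distance is at most $r$. The degrees are at most $(m+1)^r$. For a set $A$, let $A^r$ be the set of points within distance $r$ of $A$. By Theorem 8, it suffices to show $\nu(A^r)\ge\frac43\nu(A)$ whenever $0<\nu(A)\le1/2$.

We claim that every $\alpha$-stable $\nu$ with $\nu(A)\le2/3$ is a finite mixture of $\alpha$-stable distributions, each giving $A$ mass $0$ or $2/3$. Induct on the number of nonconstant coordinates. If there are none, then $\nu(A)=0$. Otherwise pick one. The segment from $\nu_-$ to $\nu_+$ consists of tilts of $\nu$ and their limits. Its points that give $A$ mass at most $2/3$ form a closed subsegment containing $\nu$. Each endpoint of this subsegment either gives $A$ mass exactly $2/3$, or is one of $\nu_\pm$ and is covered by induction. This proves the claim.

The components giving $A$ mass $2/3$ have total weight $\frac32\nu(A)$. Let $\nu'$ be one of them, and let $F$ be the Hamming distance to $A$. Reveal the coordinates one at a time. By Proposition 7, the two possible values of each increment of the Doob martingale of $F$ differ by at most $\alpha$. Hence $\operatorname{var}_{\nu'}(F)\le m\alpha^2/4$.

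On the other hand, $\operatorname{var}_{\nu'}(F)\ge\frac23\,r^2\,\mathbb P_{\nu'}[F>r]$. So $\nu'(A^r)\ge29/32$, and

$$\nu(A^r)\ge\tfrac32\cdot\tfrac{29}{32}\,\nu(A)\ge\tfrac43\,\nu(A).\qquad\square$$

*Proof of Theorem 3.* Let $m=\max\{r,\lfloor r^2/(4\alpha^2)\rfloor\}$. Then $\eta<m\le r^2\le n$ and $m\ge r^2/(8\alpha^2)$.

The walk picks $m$ coordinates uniformly at random and conditions $\mu$ on the current values of the others. If $m=r$, it resamples the chosen coordinates. Otherwise it takes one step of the walk from Lemma 15 for the conditional distribution. This walk is reversible and $r$-local. By Theorem 5,

$$\mathcal E(f)\ge\frac{c\,V(m)}{r\log(2r)}\ge\frac{c_{\alpha,\eta}}{r\log(2r)}\,(r^2/n)^{1+\min\{\eta,\,25\eta^2\}}\operatorname{var}(f).\qquad\square$$

*Proof of Corollary 4.* For the first part, Theorem 3 with $\eta=\alpha-1$ and $r=\lceil n^{1/2-1/(4\alpha)}\rceil$ gives $t_{\rm rel}=O(n^{1-1/(4\alpha)}\log n)$ for large $n$. In Theorem 1, $t_{\rm rel}=O(n)$ forces $r=\Omega(n^{1/2-1/(2\kappa)})$, and $\kappa$ can be arbitrarily close to $\alpha/2$.

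For the second part, the upper bound is Theorem 3. For $\eta\le3$, the lower bound is Theorem 2 applied with $\min\{\eta,1\}$. For $\eta>3$, it is Theorem 1 with $\alpha=1+\eta$ and $\kappa=1+\eta/4$. □
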